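# Stepwise Proofs of Relativized Hyperequivalence: Lower Bounds for Three Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Truszczyński and Woltran showed that hyperequivalence of propositional disjunctive programs is in coNP, under the stable, supported and supported minimal semantics, when contexts must avoid only a fixed finite set of atoms. We determine how far this result can be extended by composition. Given two programs that are equivalent with $h$ local atoms, we connect them by a chain of programs in which each step treats at most $k$ of these atoms as local. The steps are otherwise arbitrary, and models are compared without projection.

Fix $0<\varepsilon<1$. For stable models, programs of length at most $2^h$ and $1\le k\le(1-\varepsilon)h$, the worst-case size of a smallest chain is $2^{2^{\Theta(h)}}$. For supported models, programs of length $O(h^2)$ and $1\le k\le h^{1-\varepsilon}$, it is $2^{h^{\Theta(1)}}$. For supported minimal models, a chain need not exist even for $k=h-1$. The lower bounds use no complexity assumption.

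## 1 Introduction

We prove lower bounds on stepwise proofs of equivalence of logic programs with local atoms. They hold for every choice of transformation rules, as long as each step relies on the locality of only a limited number of these atoms.

Two programs are *hyperequivalent* relative to a class of contexts if they have the same models, of a chosen kind, after any context from the class is added. For stable models, allowing all contexts gives strong equivalence (Lifschitz et al. 2001). Eiter et al. (2007) analyzed contexts over a restricted alphabet, and Woltran (2008) separated the head and body alphabets. Truszczyński and Woltran (2008) carried these notions over to supported and supported minimal models.

Our starting point is the classification by Truszczyński and Woltran (2009) of the problems in which alphabets are given by their complements. If a fixed finite set of atoms is withheld from contexts, hyperequivalence is coNP-complete for all three semantics. If the withheld atoms are part of the input, it is $\Pi^P_2$-complete for stable and supported minimal models. This suggests establishing a hard equivalence through a chain of easy ones, each withholding few atoms.

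We show that the cost of doing so separates the three semantics. Let $h$ be the number of local atoms, and let $k$ be the number that one step may use.

- **Supported models.** Chains exist for $k=1$. Some programs of length $O(h^2)$ need chains of size $2^{h^{\Omega(1)}}$ even for $k\le h^{1-\varepsilon}$.
- **Stable models.** Chains exist for $k=1$. Some disjunctive programs of length at most $2^h$, differing in one fact, need chains of size $2^{2^{\Omega(h)}}$ even for $k\le(1-\varepsilon)h$. This is optimal up to the constant in the top exponent.
- **Supported minimal models.** For every $h\ge2$, some equivalences have no chain with $k<h$.

Earlier bounds concern particular transformations or proof systems. Brass et al. (2001) discuss the exponential growth caused by unfolding. Järvisalo and Oikarinen (2008) show that simplifying a program can make tableau proofs much longer. Chen (2014) and Beyersdorff et al. (2020) prove lower bounds for clause-based QBF calculi with oracles, whereas one of our steps may rewrite a whole program. We know of no earlier unconditional lower bound for such steps.

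There is an easy conditional argument for fixed $k$: chains of polynomial total length would put stable-equivalence in $\Sigma^P_2$. It says nothing about supported models or about logarithmically many local atoms, since those problems are already in coNP. Our bounds cover both cases.

Our main tool is a lower bound for derivations whose lines are CNF formulas or their negations, and whose inferences are semantic and may have exponentially many premises. The hard formula combines Tseitin's parity principle on expanders (Urquhart 1987) with the problem of finding a string missing from a list (Kleinberg et al. 2021). Korten and Pitassi (2024) proved depth-three circuit lower bounds for the latter problem. The techniques we adapt are credited in the appendix.

## 2 Motivation

Suppose a module has a set $L$ of local atoms, which other modules may not mention. An optimizer rewrites the module in steps, and a typical step exploits the locality of very few atoms. A strongly equivalent rewriting needs none. Unfolding an atom $a$ (Brass and Dix 1997), or deleting $\mathit{not}\,a$ because $a$ has no defining rule, needs only that $a$ be local.

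**Example 1.** Let $L=\{a,b\}$ and $D=\{a\leftarrow b;\ b\leftarrow i\}$. Consider the programs
$$D\cup\{o\leftarrow a\},\qquad D\cup\{o\leftarrow b\},\qquad D\cup\{o\leftarrow i\}.$$
The first step preserves stable models in all contexts that avoid $a$, and the second in all contexts that avoid $b$. The first and last programs are equivalent only if both atoms are withheld, since each of the contexts $\{a\}$ and $\{b\}$ separates them. $\square$

For fixed $k$, the correctness of a step that uses $k$ local atoms is a coNP question, so a SAT solver can check it. We ask whether every correct edit of a module can be broken into such steps at a reasonable cost.

## 3 Technical Preliminaries

**Programs and semantics.** We fix a countably infinite set $\mathit{At}$ of atoms and write $A^c=\mathit{At}\setminus A$. The symbol $\subset$ denotes proper inclusion, and logarithms are binary.

A *program* is a finite set of rules $H\leftarrow B^+,\mathit{not}\,B^-$, where $H,B^+,B^-$ are finite sets of atoms and $H$ is read as a disjunction. It is *normal* if $|H|\le1$ in every rule. Its *length* is the number of its rules and atom occurrences. We identify a set of atoms with the corresponding set of facts.

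The reduct $P^Y$ consists of the rules $H\leftarrow B^+$ obtained from the rules of $P$ with $B^-\cap Y=\emptyset$. A set $Y$ is a *stable* model of $P$ if it is a minimal model of $P^Y$.

A rule *supports* $a$ in $Y$ if its body holds in $Y$ and $H\cap Y=\{a\}$. Let $U_P(Y)$ be the set of atoms of $Y$ that no rule of $P$ supports. A model $Y$ of $P$ is *supported* if $U_P(Y)=\emptyset$. It is *supported minimal* if it is also minimal among all models of $P$.

The program $\mathit{con}(P)$ contains the constraint $\leftarrow B^+,\mathit{not}\,(B^-\cup H)$ for each rule of $P$. It has the same models as $P$. If $Y$ satisfies a set of constraints, then every subset of $Y$ satisfies their reduct with respect to $Y$.

**Hyperequivalence.** The class $\mathcal{HB}(A,B)$ consists of the programs with head atoms in $A$ and body atoms in $B$. Programs $P,Q$ are *stable-equivalent* relative to a class if $P\cup R$ and $Q\cup R$ have the same stable models for every $R$ in it. *Supp-* and *suppmin-equivalence* are defined likewise. For finite $K$, we write $P\equiv_KQ$ for equivalence relative to $\mathcal{HB}(K^c,K^c)$, under the semantics being discussed.

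**Lemma 1** (Truszczyński and Woltran 2008; 2009, Theorem 1). *For supported models, $P\equiv_KQ$ if and only if the following holds, also with $P$ and $Q$ interchanged: whenever $Y\models P$ and $U_P(Y)\cap K=\emptyset$, we have $Y\models Q$ and $U_Q(Y)=U_P(Y)$.*

For $X\subseteq Y$, say that $P$ *$K$-rejects* $(X,Y)$ if $Y\not\models P$, or if some $Z\subset Y$ satisfies
$$Z\models P^Y\quad\text{and}\quad Z\setminus K\in\{X\setminus K,\ Y\setminus K\}.$$
The next lemma is a form of the witness lemma of Woltran (2008).

**Lemma 2.** *Let $V$ be a finite set containing $K$ and the atoms of $P\cup Q$. For stable models, $P\equiv_KQ$ if and only if $P$ and $Q$ $K$-reject the same pairs $(X,Y)$ with $X\subseteq Y\subseteq V$.*

*Proof.* Given $(X,Y)$, let $R=(X\setminus K)\cup\{a\leftarrow a'\mid a,a'\in Y\setminus(X\cup K)\}$. Then $Y$ is a stable model of $P\cup R$ exactly when $P$ does not $K$-reject $(X,Y)$. This proves necessity.

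Conversely, assume that the rejected pairs coincide. Suppose that $Y'$ is stable for $P\cup R$ but not for $Q\cup R$, where $R$ avoids $K$. Put $Y=Y'\cap V$. If $Y'\not\models Q$, let $X'=Y'$. Otherwise let $X'\subset Y'$ be a model of $(Q\cup R)^{Y'}$. In that case $X'\cap V\ne Y$, since $X'\not\models(P\cup R)^{Y'}$.

In both cases $Q$ $K$-rejects $(X'\cap V,Y)$. Hence so does $P$, by means of some $Z\subset Y$. Then $Z\cup(X'\setminus V)$ agrees with $X'$ outside $K$, or $Z\cup(Y'\setminus V)$ agrees with $Y'$ outside $K$. Either way, a proper subset of $Y'$ satisfies $(P\cup R)^{Y'}$, a contradiction. $\square$

**Chains.** Fix a semantics and a finite set $L$ of local atoms. A *$k$-chain* from $P$ to $Q$ is a sequence of programs $P=P_0,\dots,P_t=Q$ such that, for each $i\geq1$,
$$P_{i-1}\equiv_{K_i}P_i\quad\text{for some }K_i\subseteq L\text{ with }|K_i|\le k.$$
We call $K_i$ the *window* of the step. The *size* of the chain is $\sum_i(|P_i|+1)$, where $|P_i|$ is the number of rules. The intermediate programs may be disjunctive and may use any atoms.

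The existence of a chain implies $P\equiv_LQ$. Equivalence relative to $\mathcal{HB}(A^c,B^c)$ implies $\equiv_{A\cup B}$, so our lower bounds also cover steps that restrict heads and bodies separately.

## 4 Covering Derivations

Let $\Phi(y,x)$ be a CNF formula in two lists of variables. A *line* is a CNF formula over $y$, or the negation of one. A *covering derivation* from $\Phi$ with *fan-in* $f$ is a sequence of lines, ending in a tautology, in which each line logically implies either

1. the formula $\Phi(y,\xi)$, for some assignment $\xi$ to $x$, or
2. the disjunction of at most $f$ earlier lines.

Such a derivation proves $\forall y\exists x\,\Phi$. Its *weight* is the larger of the number of its lines and the number of distinct clauses in them. Both of our quantitative lower bounds rest on the following theorem, which is proved in the appendix.

**Theorem 1.** *For every $0<\varepsilon<1$ there is a constant $\gamma$ with the following property. For all integers $s\ge2$ and $p$ with $\gamma\log s\le p\le s$, there is a CNF formula $\Phi(y,x)$ of length at most $s^\gamma$, with $|x|=p$, such that $\forall y\exists x\,\Phi$ is true and every covering derivation from $\Phi$ with fan-in at most $2^{(1-\varepsilon)p}$ has weight greater than $2^{2s}$.*

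Both applications encode $y$ in the same way. For each literal $\lambda$ over $y$ we take an atom $[\lambda]\notin L$. The program $\Gamma_0$ contains the constraints
$$\leftarrow[v],[\neg v]\qquad\text{and}\qquad\leftarrow\mathit{not}\,[v],\mathit{not}\,[\neg v]$$
for each variable $v$ in $y$. For an assignment $y$, let $I_y$ be the set of atoms of its true literals, and let $Y_y=I_y\cup L$.

With an arbitrary rule $\tau$ we associate the clause
$$C_\tau=\bigvee_{[\lambda]\in H\cup B^-}\lambda\ \vee\bigvee_{[\lambda]\in B^+}\neg\lambda .$$

**Lemma 3.** *Fix a rule $\tau$, a set $J\subseteq L$ and an atom $a\in L$. As a function of $y$, each of the following conditions is either always true or equivalent to $C_\tau$:*

1. *$I_y\cup J\models\{\tau\}^{Y_y}$;*
2. *$\tau$ does not support $a$ in $Y_y$.*

*Proof.* Each condition fails exactly when $C_\tau$ is false and the remaining atoms of $\tau$ meet a requirement that does not depend on $y$. $\square$

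## 5 Supp-equivalence

In this section $\equiv_K$ and chains refer to supported models.

### 5.1 Upper bound

**Theorem 2.** *Let $P\equiv_LQ$ and $|L|=h\ge1$. If $N\ge2$ bounds $h$ and the lengths of $P$ and $Q$, there is a 1-chain from $P$ to $Q$ of size $N^{O(h)}$.*

*Proof.* Replacing each disjunctive rule by the rules $a\leftarrow B^+,\mathit{not}\,(B^-\cup(H\setminus\{a\}))$, for $a\in H$, preserves models and support. So we may assume that $P$ and $Q$ are normal, with at most $N$ rules each.

Let $L=\{a_1,\dots,a_h\}$. Let $\mathcal B_j$ consist of the literal $\mathit{not}\,a_j$ and the bodies of the rules of $P$ with head $a_j$. Some member of $\mathcal B_j$ holds in $Y$ exactly when $a_j\notin U_P(Y)$. For $0\le i\le h$, define
$$P^{(i)}=\mathit{con}(P)\cup\{a\leftarrow B,B_1,\dots,B_i\mid(a\leftarrow B)\in P,\ B_j\in\mathcal B_j\}.$$
These programs have the same models as $P$. The unsupported set of $P^{(i)}$ in $Y$ is $U_P(Y)$ if that set avoids $a_1,\dots,a_i$, and is $Y$ otherwise. By Lemma 1, $P\equiv_\emptyset P^{(0)}$ and $P^{(i-1)}\equiv_{\{a_i\}}P^{(i)}$.

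Starting from $P^{(h)}$, for each $a\in L$ in turn, add the constraints of $\mathit{con}(Q)$ with $a$ inserted in their positive bodies. A model $Y$ lost in this step contains $a$ and violates $Q$. By Lemma 1, $U_P(Y)$ meets $L$, so every atom of $Y$ is unsupported in the current program. Hence the step has window $\{a\}$.

Every model of $P$ that violates $Q$ meets $L$, so the resulting program has exactly the models of $P\cup Q$. Its unsupported set in a model $Y$ is $Y$ if $U_P(Y)$ meets $L$, and is $U_P(Y)$ otherwise. By Lemma 1, this description is symmetric in $P$ and $Q$. The chain can therefore be joined, by a step with empty window, to the reverse of the chain built from $Q$. Altogether there are $O(h)$ programs, each with $N^{O(h)}$ rules. $\square$

### 5.2 Lower bound

**Theorem 3.** *For every $0<\varepsilon<1$ there is $\delta>0$ such that, for all sufficiently large $h$, there are a set $L$ of $h$ atoms and normal programs $P,Q$ of length $O(h^2)$ with the following properties:*

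1. *$P$ and $Q$ are supp-equivalent relative to $\mathcal{HB}(L^c,\mathit{At})$;*
2. *every $k$-chain from $P$ to $Q$ with $k\le h^{1-\varepsilon}$ has size greater than $2^{h^\delta}$.*

*Proof.* Take $\gamma$ from Theorem 1 for $\varepsilon/2$. Put $p=\lfloor\log h\rfloor$ and $s=\lfloor2^{p/\gamma}\rfloor$. For large $h$ the theorem applies, and it gives a formula $\Phi$ of length at most $h$. Choose a map $a\mapsto\xi_a$ from $L$ onto the assignments to $x$.

Let $P$ consist of $\Gamma_0$ and, for each $a\in L$, the constraint $\leftarrow\mathit{not}\,a$ and the rules
$$a\leftarrow\mathit{not}\,[\lambda_1],\dots,\mathit{not}\,[\lambda_j]$$
for all clauses $\lambda_1\vee\dots\vee\lambda_j$ of $\Phi(y,\xi_a)$. Let $Q=\{a_0;\ \leftarrow a_0\}$ for some $a_0\in L$.

On the atoms of $P$, every model of $P$ coincides with some $Y_y$. An atom $a\in L$ is unsupported there exactly when $\Phi(y,\xi_a)$ holds, and this happens for at least one $a$. A context in $\mathcal{HB}(L^c,\mathit{At})$ cannot support $a$. So neither program has a supported model in any such context, which proves (1).

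Suppose that $P_0,\dots,P_t$ is a $k$-chain of size at most $2^s$. Let $D_i(y)$ express $Y_y\not\models P_i$. For $a\in L$, let $F_{i,a}(y)$ express $a\in U_{P_i}(Y_y)$. By Lemma 3 these are lines, and they use at most $2^s$ distinct clauses.

The line $D_0$ is false, $F_{0,a}$ is equivalent to $\Phi(y,\xi_a)$, and $D_t$ is a tautology. By Lemma 1, for $i\ge1$ both $D_i$ and $F_{i,a}$ imply
$$D_{i-1}\vee\bigvee_{a'\in K_i\cup\{a\}}F_{i-1,a'}.$$
We obtain a covering derivation with fan-in $k+2$ and weight at most $2^s(h+1)$. For large $h$, these quantities are at most $2^{(1-\varepsilon/2)p}$ and $2^{2s}$, contradicting Theorem 1. Finally, $s\ge h^{1/(2\gamma)}$ for large $h$. $\square$

## 6 Suppmin-equivalence

For supported minimal models, even windows that omit a single local atom are insufficient.

**Theorem 4.** *For every $h\ge2$ there are a set $L$ of $h$ atoms and normal programs $P,Q$ of length $O(h^2)$ such that, for supported minimal models, $P\equiv_LQ$ but there is no $(h-1)$-chain from $P$ to $Q$.*

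*Proof.* Let $L=\{g,a_1,\dots,a_{h-1}\}$ and $o\notin L$. Define
$$\begin{aligned}
Q={}&\{\leftarrow\mathit{not}\,g;\ \ g\leftarrow o;\ \ \leftarrow o,\mathit{not}\,a_1,\dots,\mathit{not}\,a_{h-1}\}\\
&\cup\{a_i\leftarrow a_i\mid 1\le i<h\}\cup\{\leftarrow a_i,a_j\mid 1\le i<j<h\},\\
P={}&Q\cup\{\leftarrow\mathit{not}\,a_1,\dots,\mathit{not}\,a_{h-1}\}.
\end{aligned}$$
Within $L\cup\{o\}$, the models of $P$ are the sets $\{g,a_i\}$ and $Y_i=\{g,a_i,o\}$. The program $Q$ has the additional model $\{g\}$.

Let $R$ avoid $L$. A supported model $Y$ of $Q\cup R$ contains $g$, hence $o$, hence some $a_i$. Thus $P\cup R$ and $Q\cup R$ have the same supported models. If $X\subset Y$ satisfies $Q\cup R$ but not $P$, then $X\cap(L\cup\{o\})=\{g\}$. In that case $X\cup\{a_i\}$ satisfies $P\cup R$, and it is a proper subset of $Y$ because it lacks $o$. So $Y$ is minimal for one program exactly when it is minimal for the other, and $P\equiv_LQ$.

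Consider any chain from $P$ to $Q$. Every program $P'$ in it satisfies $P'\equiv_LP$, which has two consequences:

- $\emptyset\not\models P'$, since otherwise $\emptyset$ would be a supported minimal model of $P'$;
- each $Y_i$ is a supported minimal model of $P'\cup\{o\}$.

Some step of the chain, with window $K$, leads from $P'$ to $P''$ with $\{g\}\not\models P'$ and $\{g\}\models P''$. The set $\{g\}$ is a supported minimal model of $P''\cup\{g\}$ but not of $P'\cup\{g\}$. Hence $g\in K$.

Now let $R_i=\{o\leftarrow a_i\}$. By the second consequence, $Y_i$ is a supported model of $P'\cup R_i$, and no smaller model contains $o$. A smaller model without $o$ also lacks $a_i$, so it is $\emptyset$ or $\{g\}$. Neither satisfies $P'$. Thus $Y_i$ is a supported minimal model of $P'\cup R_i$. It is not one of $P''\cup R_i$, which has the model $\{g\}$. Hence $a_i\in K$ for every $i$, and $K=L$. $\square$

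## 7 Stable-equivalence

In this section $\equiv_K$ and chains refer to stable models.

### 7.1 Upper bound

We use two operations on programs. The program $G\vee G'$ has one rule for each pair of rules from $G$ and $G'$, obtained by uniting their heads, their positive bodies and their negative bodies. Then $X\models(G\vee G')^Y$ if and only if $X\models G^Y$ or $X\models G'^Y$.

For $T,J\subseteq L$, the program $P[T,J]$ is obtained from $P$ as follows. Delete the rules with $H\cap T\ne\emptyset$ or $B^+\cap L\not\subseteq T$. Remove the atoms of $L$ from the heads and positive bodies of the other rules. Add the facts $J$, the constraints $\leftarrow a$ for $a\in L\setminus J$, and the constraints $\leftarrow\mathit{not}\,a$ for $a\in T$. For $X\subseteq Y$,
$$X\models P[T,J]^Y\iff X\cap L=J,\quad T\subseteq Y,\quad\text{and}\quad(X\setminus L)\cup T\models P^Y.$$

**Theorem 5.** *Let $P\equiv_LQ$ and $|L|=h\ge1$. If $N\ge2$ bounds $h$ and the lengths of $P$ and $Q$, there is a 1-chain from $P$ to $Q$ of size $N^{2^{O(h)}}$.*

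*Proof.* We use Lemma 2 with $V$ consisting of $L$ and the atoms of $P\cup Q$. After a first step to $\mathit{con}(P)\cup P$, every program has the form
$$\Gamma\cup(P\vee G_1\vee\dots\vee G_j),$$
where $\Gamma\supseteq\mathit{con}(P)$ is a set of constraints. Its models are those of $\Gamma$. We call the $G_i$ *pieces*. A *point* of a model $Y$ is a set $X\subset Y$ that satisfies $P^Y$ or some $G_i^Y$.

By Lemma 2, adding a piece is a step with window $\{a\}$ if, for each new point $X$ of a model $Y$, some old point of $Y$ agrees with $X$ or with $Y$ outside $\{a\}$.

Call $Y$ *dead* if $P$ $L$-rejects $(Y,Y)$. By Lemma 2, using $Q$ gives the same notion. A dead model of $P$ meets $L$.

*Phase 1.* For each $S\subseteq L$ and all $T,J\subset S$, add the piece $P[T,J]\cup\{\leftarrow\mathit{not}\,a\mid a\in S\}$. The proper subsets of $S$ form a connected graph under changes of one atom. Add the pieces in order of the distance from $T$ to $J$ in this graph. For $J=T$ no point is new. Otherwise each point of the piece differs in one fixed atom from a point of an earlier piece. Afterwards the following holds:

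$(*)$ If a model $Y$ is dead and $a\in Y\cap L$, then $Y\setminus\{a\}$ is a point of $Y$.

To see this, take $S=Y\cap L$ and $J=S\setminus\{a\}$, and let $T=Z\cap L$ for a set $Z$ witnessing that $Y$ is dead.

*Phase 2.* For each $a\in L$, add to $\Gamma$ the constraints of $\mathit{con}(Q)$ with $a$ inserted in their positive bodies. A lost model $Y$ is dead and contains $a$. By $(*)$, all pairs $(X,Y)$ were already $\{a\}$-rejected, so the step has window $\{a\}$. Afterwards the models are those of $P\cup Q$.

*Phase 3.* For all $T,T'\subseteq L$ and $T\cap T'\subseteq J\subseteq T\cup T'$, add the piece $P[T,J]\cup Q[T',J]$, in order of increasing $|J\triangle T|$. For $J=T$ no point is new. Otherwise fix $a\in J\triangle T$, and let $X$ be a point of $Y$ supplied by the piece. The set $Z=X\triangle\{a\}$ is contained in $Y$ and satisfies the reduct of an earlier piece.

If $Z\ne Y$, then $Z$ is an old point. If $Z=Y$, then $X=Y\setminus\{a\}$ and $a\in T\setminus J$, so $a\notin T'$. Then $(Y\setminus L)\cup T'$ is a proper subset of $Y$ satisfying $Q^Y$. Hence $Y$ is dead, and $X$ is not new by $(*)$. So the step has window $\{a\}$.

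*Phase 4.* For each $a\in L$, add the piece $Q\cup\{\leftarrow\mathit{not}\,a\}$. Suppose that $Y$ is not dead and that $X\subset Y$ satisfies $Q^Y$. Then $P$ $L$-rejects $(X,Y)$ by a set $Z$ with $Z\setminus L=X\setminus L$. So $X$ is supplied by Phase 3, with $T=Z\cap L$ and $T'=J=X\cap L$. New points therefore arise only for dead models containing $a$, and $(*)$ gives window $\{a\}$. Afterwards, for every model $Y$, all proper subsets of $Y$ satisfying $Q^Y$ are points.

*Phase 5.* Repeat Phase 1 with $Q$ in place of $P$.

The models and points of the final program are described symmetrically in $P$ and $Q$. We can therefore join the chain, with empty window, to the reverse of the chain built from $Q$. There are $2^{O(h)}$ steps and pieces, and each piece has $O(N)$ rules. $\square$

### 7.2 Lower bound and the resulting growth rate

The programs below use the saturation technique of Eiter and Gottlob (1995).

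**Theorem 6.** *For every $0<\varepsilon<1$ there is a constant $\gamma$ such that, for all integers $s\ge2$ and $h$ with $\gamma\log s\le h\le s$, there are a set $L$ of $h$ atoms and disjunctive programs $P,Q$ of length at most $s^\gamma$ with the following properties:*

1. *$Q$ is obtained from $P$ by deleting one fact;*
2. *$P$ and $Q$ are stable-equivalent relative to $\mathcal{HB}(L^c,\mathit{At})$ and relative to $\mathcal{HB}(\mathit{At},L^c)$;*
3. *every $k$-chain from $P$ to $Q$ with $k\le(1-\varepsilon)h$ has size greater than $2^s$.*

*Proof.* For sufficiently large $\gamma$, Theorem 1 applies with $\varepsilon/2$, $s$ and $p=h-2$, and we also have $\varepsilon h\ge8$. Let $\Phi$ be the formula it gives. Let $L$ consist of the variables $x$ and two further atoms $u,w$. We identify an assignment $\xi$ to $x$ with the set of its true variables.

The program $Q$ contains $\Gamma_0$, the constraint $\leftarrow\mathit{not}\,w$, and the rules $a\leftarrow w$ and $u\leftarrow a$ for all $a\in L$. For each clause of $\Phi$, with positive $x$-variables $X^+$, negative $x$-variables $X^-$ and $y$-literals $\lambda_1,\dots,\lambda_j$, it also contains
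$$\{w\}\cup X^+\leftarrow u,\ X^-,\ \mathit{not}\,[\lambda_1],\dots,\mathit{not}\,[\lambda_j].$$
Let $P=Q\cup\{u\}$. The lengths are linear in $h$ and the length of $\Phi$, hence at most $s^\gamma$ for large $\gamma$.

Both programs have as models exactly the sets $Y$ that coincide with some $Y_y$ on the atoms of $Q$. For such $Y$ and $X\subseteq Y$:

- $X\models P^Y$ if and only if $X\cap L=L$, or $X\cap L=\{u\}\cup\xi$ for some $\xi$ with $\Phi(y,\xi)$ true;
- $X\models Q^Y$ if and only if $X\models P^Y$ or $X\cap L=\emptyset$.

To prove (2), let $Y$ be a model of $Q\cup R$, and choose $\xi$ with $\Phi(y,\xi)$ true. If the heads of $R$ avoid $L$, then $(Y\setminus L)\cup\{u\}\cup\xi$ satisfies $(P\cup R)^Y$. So $Y$ is stable for neither $P\cup R$ nor $Q\cup R$.

Suppose instead that the bodies of $R$ avoid $L$. If $X\subset Y$ satisfies $(Q\cup R)^Y$ but not $P^Y$, then $X\cap L=\emptyset$. Hence $X\cup\{u\}\cup\xi$ is a proper subset of $Y$ satisfying $(P\cup R)^Y$. So the stable models again coincide.

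For (3), suppose that $P_0,\dots,P_t$ is a $k$-chain of size at most $2^s$. Let $D_i(y)$ express $Y_y\not\models P_i$. For $J\subset L$, let $F_{i,J}(y)$ express $I_y\cup J\models P_i^{Y_y}$. By Lemma 3 these are lines, and they use at most $2^s$ distinct clauses. There are $(t+1)2^h\le2^{2s}$ of them.

Each line with index $0$ is false or equivalent to some $\Phi(y,\xi)$. The line $F_{t,\emptyset}$ is a tautology.

Let $i\ge1$. If $D_i(y)$ or $F_{i,J}(y)$ holds, then $P_i$ $K_i$-rejects $(I_y\cup J,Y_y)$. By Lemma 2, so does $P_{i-1}$. Thus both lines imply
$$D_{i-1}\vee\bigvee\bigl\{F_{i-1,J'}\ \big|\ J'\subset L,\ J'\setminus K_i\in\{J\setminus K_i,\ L\setminus K_i\}\bigr\}.$$
We obtain a covering derivation of weight at most $2^{2s}$. Since $\varepsilon h\ge8$, its fan-in is at most
$$2^{k+1}+1\le2^{(1-\varepsilon)h+2}\le2^{(1-\varepsilon/2)(h-2)}.$$
This contradicts Theorem 1. $\square$

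Taking $s=\lfloor2^{h/\gamma}\rfloor$ in Theorem 6 and $N=2^h$ in Theorem 5 gives the following result.

**Corollary 1.** *Fix $0<\varepsilon<1$ and let $1\le k\le(1-\varepsilon)h$. Among programs $P\equiv_LQ$ of length at most $2^h$ with $|L|=h$, the worst-case size of a smallest $k$-chain is $2^{2^{\Theta(h)}}$.*

At the other extreme, $s=h$ gives programs of length at most $N=h^\gamma$ that need chains of size $2^{N^{\Omega(1)}}$, even with windows of $N^{\Omega(1)}$ atoms.

## 8 Discussion

Table 1 collects the results. Here $N$ bounds $h$ and the lengths of the two programs.

*Table 1. The size of chains between equivalent programs with $h$ local atoms.*

| Semantics | Upper bound for $k=1$ | Lower bound | Valid for | Length of the hard programs |
|---|---|---|---|---|
| supported | $N^{O(h)}$ | $2^{h^{\Omega(1)}}$ | $k\le h^{1-\varepsilon}$ | $O(h^2)$ |
| stable | $N^{2^{O(h)}}$ | $2^{2^{\Omega(h)}}$ | $k\le(1-\varepsilon)h$ | at most $2^h$ |
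| stable | $N^{2^{O(h)}}$ | $2^h$ | $k\le(1-\varepsilon)h$ | $h^{O(1)}$ |
| supported minimal | none | no chain exists | $k\le h-1$ | $O(h^2)$ |

Thus the coNP tests for fixed sets of withheld atoms cannot, in general, be composed into short proofs for larger sets. For supported models this is so although the general problem is itself in coNP.

Spare local atoms do not help. The proofs of Theorems 3, 4 and 6 inspect only interpretations and contexts over the atoms of $P\cup Q$. They remain valid if every window may also contain any number of other atoms.

Several questions remain. Our stable lower bound uses disjunctive programs, and we do not know the corresponding bound for normal ones. Windows of size $h-o(h)$ are not covered for supported or stable models. Finally, steps that compare models only after projection could introduce new atoms by definitions, and our method does not apply to them.

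## Appendix: Proof of Theorem 1

We first define the formula. A random restriction then reduces it to a parity principle while making the lines of any small derivation easy to evaluate. An adversary argument completes the proof.

### A.1 The formula

Put $\eta=\varepsilon/3$ and
$$b=\lceil(26/\eta)\log s\rceil,\qquad q=2^b,\qquad r=\lfloor p/(b+1)\rfloor-1,$$
$$\kappa=\lfloor r-2\sqrt r\rfloor-2,\qquad d=2s+2,\qquad\mu=12rd.$$
A large $\gamma$ makes $r$ exceed any given constant. We may thus assume $r\ge4/\eta$ and $\kappa+1\ge(1-\eta)r$. Since $p<(r+2)(b+1)$, we also have $rb\ge(1-\eta)p$. Note that $0\le\kappa\le r\le s\le d$.

Let $n$ be the least power of two with $n\ge r\mu$. For every $r\ge3$ and even $n$, there is an $r$-regular bipartite multigraph on $n$ vertices whose second largest adjacency eigenvalue $\lambda_2$ is at most $2\sqrt{r-1}$ (Marcus et al. 2015, Theorem 1.1). Fix such a graph, with edge set $E$, and let $\partial S$ be the set of edges leaving a vertex set $S$. The standard bound $|\partial S|\ge(r-\lambda_2)|S|(1-|S|/n)$ (Alon and Milman 1985) gives
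$$|\partial S|\ge(\kappa+1)|S|\qquad\text{whenever }|S|\le\mu.\tag{1}$$

The number $m=|E|=rn/2$ satisfies $2d\le m<12r^3d\le36s^4$. Hence $192m^2\le s^{26}\le q^\eta$. With $f=2^{(1-\varepsilon)p}$, we obtain
$$\left(\frac q{192m^2}\right)^{\kappa+1}\ge2^{(1-\eta)^3p}\ge f.\tag{2}$$

Give each vertex $v$ a charge $\chi(v)\in\{0,1\}$, so that the total charge is odd, and number the edges at each vertex from $1$ to $r$.

The variables $y$ describe a *table*. Each edge carries a list of $q-1$ *cells*, and each cell holds a string of $b$ bits. The variables $x$ describe a vertex, strings $\omega_1,\dots,\omega_r$ of $b$ bits, and bits $\theta_1,\dots,\theta_r$. This takes $\log n+r(b+1)\le p$ variables, and any others are unused.

The formula $\Phi$ expresses three conditions, where $v$ is the vertex named by $x$:

1. no cell of the $i$th edge at $v$ holds $\omega_i$, for $1\le i\le r$;
2. $\theta_i$ is the sum modulo 2 of $\theta_{i-1}$ and the first bit of $\omega_i$, where $\theta_0=0$;
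3. $\theta_r\ne\chi(v)$.

For the first condition we use one clause for each vertex, incident edge, cell and string. The other two need $O(r+n)$ clauses. The length is $O(nrq^2b)=s^{O(1/\eta)}$, which is at most $s^\gamma$ for large $\gamma$.

Every list misses some string. Choose one for each edge, and label the edge with its first bit. Each label is counted at two vertices and the total charge is odd, so at some vertex the parity of the labels differs from the charge. Hence $\forall y\exists x\,\Phi$ is true.

### A.2 The restriction

A list without repetitions misses exactly one string. We call the first bit of that string the *colour* of the list. A *switch* is an unordered pair of such lists that have different colours and differ in exactly one cell, its *live* cell.

A switch is determined by either member together with the live cell. There are $q!$ lists without repetitions, and each lies in $q/2$ switches. So there are $q!\cdot q/4$ switches.

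A *restriction* $\rho$ assigns a switch to every edge. For $z\in\{0,1\}^E$, the table $\rho(z)$ uses on each edge $e$ the member of colour $z_e$. We choose $\rho$ uniformly at random. A clause is *wide* if it mentions more than $2m$ cells.

**Lemma 4.** *With probability at least $1-2^{-d}$, a given wide clause is true in all tables $\rho(z)$.*

*Proof.* Choose $2m$ of its literals, from distinct cells. Condition on the live cell of each edge and on the two strings that alternate in it. On each edge, the other $q-2$ strings are then arranged uniformly at random.

At least $m$ of the chosen cells are not live. Reveal $m$ of them, one at a time. Each time, at least $q-2-m\ge3q/4$ strings are available, and at most $q/2$ of them falsify the literal. So all $m$ literals are false with probability at most $(2/3)^m\le2^{-d}$. $\square$

The next lemma is a multi-switching lemma, in the sense of Impagliazzo et al. (2012) and Håstad (2014), for our restrictions. Its proof uses the encoding method of Razborov (1995).

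Fix $\rho$ and an order on the clauses of each CNF formula. Let $\pi$ be a partial assignment to $E$. A clause is *open* under $\pi$ if it is false in $\rho(z)$ for some total $z\supseteq\pi$. An *evaluation* of a CNF formula $F$ from $\pi$ repeats the following:

- If no clause is open, stop. Then $F$ is true under all extensions.
- Otherwise let $C$ be the first open clause, and let $I$ be the set of unassigned edges whose live cells $C$ mentions.
- If $I=\emptyset$, stop. Then $F$ is false under all extensions.
- Otherwise extend the assignment by arbitrary *trial* values on $I$. This is one *stage*.

A *run* for a family $\mathcal F$ of CNF formulas starts with $\pi$ empty and consists of *rounds*. A round chooses $F\in\mathcal F$ and an evaluation of $F$ from $\pi$ that assigns more than $\kappa$ edges. It then extends $\pi$ to these edges by arbitrary *final* values, which may differ from the trial values. The *length* of a run is the number of edges it assigns.

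**Lemma 5.** *Let $\mathcal F$ consist of at most $f$ CNF formulas without wide clauses. The probability that $\mathcal F$ has a run of length greater than $d$ is at most $2^{-d}$.*

*Proof.* We encode each $\rho$ that has a run of length exactly $\ell$. Fix such a run. Consider one of its stages, with current assignment $\pi'$, clause $C$ and edge set $I$. Choose $z\supseteq\pi'$ such that $\rho(z)$ falsifies $C$, and replace the switch on each $e\in I$ by its member of colour $z_e$. The sets $I$ of different stages are disjoint. Doing this for all stages gives an object $\rho^*$ with single lists on $\ell$ edges and switches on the others.

In addition to $\rho^*$, record the formula chosen in each round. For each of the $\ell$ edges, in order, also record:

- the position of its live cell among the cells mentioned in $C$;
- its trial value and its final value;
- whether it ends a round, ends only a stage, or ends neither.

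There are at most $2m\cdot4\cdot3=24m$ possibilities for each edge, and at most $\ell/(\kappa+1)$ rounds.

These data determine $\rho$. Suppose that the switches of all earlier stages have been recovered. The records then give the current formula $F$ and the current assignment $\pi'$. Form the table that follows $\pi'$ on the recovered edges, uses the single lists of $\rho^*$ on the other edges of the run, and uses colour $0$ elsewhere.

This table is $\rho(z')$ for some $z'\supseteq\pi'$, so it satisfies all clauses before $C$. It falsifies $C$, because the value of $C$ depends only on $\pi'$ and the colours on $I$. Hence $C$ is the first clause of $F$ that it falsifies. The recorded positions now identify $I$ and its live cells. Together with the single lists, they determine the switches on $I$.

The probability of a run of length $\ell$ is therefore at most
$$m^\ell\left(\frac{q!}{q!\cdot q/4}\right)^{\ell}(24m)^\ell f^{\ell/(\kappa+1)}=\left(\frac{96m^2f^{1/(\kappa+1)}}q\right)^{\ell}\le2^{-\ell},$$
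by (2). Summing over $\ell>d$ proves the lemma. $\square$

### A.3 Good assignments

A partial assignment $\alpha$ to $E$ is *good* if
$$\sum_{e\in\partial S}\alpha(e)\equiv\sum_{v\in S}\chi(v)\pmod2$$
for every vertex set $S$ with $|S|\le\mu$ and $\partial S\subseteq\operatorname{dom}\alpha$. By (1), the empty assignment is good. Every subassignment of a good assignment is good.

The following lemma uses extension and closure arguments familiar from proof complexity (Ben-Sasson and Wigderson 2001; Alekhnovich and Razborov 2001).

**Lemma 6.**

1. *If $\alpha$ is good, $\operatorname{dom}\alpha\subseteq D\subseteq E$ and $|D|\le\mu/2$, then $\alpha$ has a good extension with domain $D$.*
2. *Every $D\subseteq E$ with $|D|\le3d$ is contained in a set $D'\subseteq E$ with $|D'|\le\mu/2$ that has the following property: every extension, by at most $\kappa$ edges, of a good assignment with domain $D'$ is good.*

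*Proof.* For the first part, add one edge $e$ at a time. Suppose that both values $i\in\{0,1\}$ fail, as witnessed by sets $S_i$. Then $e\in\partial S_i\subseteq\operatorname{dom}\alpha\cup\{e\}$, and $|S_i|\le\mu/2$ by (1). The set $S_0\triangle S_1$ has at most $\mu$ vertices, and its boundary $\partial S_0\triangle\partial S_1$ lies in $\operatorname{dom}\alpha$. Adding the two failed congruences shows that $\alpha$ violates the congruence for this set, a contradiction.

For the second part, let $S^*$ be a largest vertex set with
$$|S^*|\le\mu\quad\text{and}\quad|\partial S^*\setminus D|\le\kappa|S^*|.$$
By (1), $|S^*|\le|D|\le3d$. Let $D'$ consist of $D$ and all edges incident with $S^*$. Then $|D'|\le3d(r+1)\le\mu/2$.

Suppose that $|I|\le\kappa$, $|S|\le\mu$ and $\partial S\subseteq D'\cup I$. By (1), $|S|\le\mu/2+\kappa$, so $|S\cup S^*|\le\mu$. Moreover,
$$\partial(S\cup S^*)\setminus D\subseteq(\partial S^*\setminus D)\cup I,$$
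and the right side has at most $\kappa(|S^*|+1)$ edges. The maximality of $S^*$ forces $S\subseteq S^*$, so $\partial S\subseteq D'$. Thus assigning $I$ creates no new congruence to satisfy. $\square$

### A.4 Completion of the proof

Suppose that a covering derivation from $\Phi$ has fan-in at most $f$ and weight at most $2^{2s}=2^{d-2}$. For each line justified by earlier lines, form the family of the CNF formulas underlying those lines, with their wide clauses deleted. By Lemmas 4 and 5 and a union bound, there is a restriction $\rho$ such that:

- every wide clause of the derivation is true in all tables $\rho(z)$;
- none of these families has a run of length greater than $d$.

Fix this $\rho$. Deleting wide clauses changes no truth value on the tables $\rho(z)$.

Call a line *forced* if there is a good assignment $\alpha$ to at most $d+\kappa$ edges such that the line is true in $\rho(z)$ for all total $z\supseteq\alpha$. The last line is forced by the empty assignment. Consider the first forced line, with its assignment $\alpha$.

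Suppose that this line implies $\Phi(y,\xi)$, and let $v$ be the vertex named by $\xi$. By Lemma 6(1), extend $\alpha$ to a good assignment covering the edges at $v$. Extend it further to an arbitrary total assignment $z$. Since $\Phi(\rho(z),\xi)$ holds, the strings in $\xi$ are the missing strings of the edges at $v$. Their first bits are the values $z_e$, and their sum differs from $\chi(v)$ modulo 2. This contradicts goodness for $S=\{v\}$.

So the line implies a disjunction of earlier lines. Let $\mathcal F$ be the corresponding family. We build a run for $\mathcal F$ whose assignment $\pi$ is compatible with $\alpha$, keeping $\alpha\cup\pi$ good.

While some formula of $\mathcal F$ has an evaluation from $\pi$ that assigns more than $\kappa$ edges, append that evaluation as a round. The extended run has length at most $d$, whatever final values we choose. Together with $\alpha$, it covers at most $2d+\kappa\le3d$ edges. Lemma 6(1) therefore supplies final values that agree with $\alpha$ and keep $\alpha\cup\pi$ good.

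When this process stops, $\pi$ assigns at most $d$ edges, and every evaluation from $\pi$ of a formula in $\mathcal F$ assigns at most $\kappa$ edges. Apply Lemma 6(2) to $D=\operatorname{dom}(\alpha\cup\pi)$. Extend $\alpha\cup\pi$ to a good assignment $\beta$ with domain $D'$, and let $z\supseteq\beta$ be total.

Our line is true in $\rho(z)$, so one of the earlier lines in the disjunction is true there. Evaluate its CNF formula from $\pi$, taking the trial values from $z$. This gives an assignment $\alpha'$ with $\pi\subseteq\alpha'\subseteq z$ that adds at most $\kappa$ edges to $\pi$ and makes that earlier line true under all extensions.

By Lemma 6(2), $\beta\cup\alpha'$ is good, and hence so is $\alpha'$. Since $\alpha'$ assigns at most $d+\kappa$ edges, the earlier line is forced. This contradicts the choice of the first forced line and proves Theorem 1. $\square$
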